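\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,geometry}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\asto}{\xrightarrow{\mathrm{a.s.}}}
\newcommand{\dto}{\xrightarrow{\mathrm{d}}}
\newcommand{\pf}[1]{\noindent\textbf{#1:}}
\newcommand{\done}{\hfill$\square$\bigskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Two-Slope Power A-GARCH: Quasi Maximum Likelihood Estimation with a Smooth, Kinked or Cusped News Impact Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Two-Slope A-GARCH model, the news impact curve consists of two parabolas that meet at an estimated threshold. Frederiksen and Vilandt (2026) found the limit distribution of its quasi maximum likelihood estimator for innovations with a continuous positive density. We replace the square by any power $\delta>0$, known or estimated, and find the limit distribution for a stationary ergodic process whose iid innovations have a finite fourth moment. At interior parameter values, the threshold estimator is asymptotically normal at rate $\sqrt n$ if $\delta>1/2$ and at rate $\sqrt{n\log n}$ if $\delta=1/2$. If $\delta<1/2$, it converges at rate $n^{1/(2\delta+1)}$ to the maximizer of a fractional Brownian motion with drift. The other estimators are always normal at rate $\sqrt n$. The density assumption is kept for $\delta\le1$. For $\delta>1$, and so in the original model, it is replaced by a support condition that discrete and bounded laws can meet. We also obtain the limits when the slope above the threshold is zero, under a further moment condition if $\delta>2$ or if $\delta=2$ is estimated. For Gaussian innovations, the three rates cannot be improved.
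\end{abstract}

\section{Introduction}
In a GARCH model \citep{Bol86}, a return is written as $x_t=\sigma_tz_t$, where the $z_t$ are iid with mean zero and variance one, and the volatility $\sigma_t$ is a function of $x_{t-1}$ and $\sigma_{t-1}$. Its dependence on $x_{t-1}$ is the news impact curve (NIC) of \citet{EN93}. Three features of this curve are commonly parametrized: the location of its minimum, its steepness on either side, and its shape near the minimum. The Two-Slope A-GARCH (TS-AGARCH) model, analyzed by \citet{FV26}, henceforth FV, estimates the first two and takes the shape to be quadratic. Their main result, Theorem 4.2, says that the Gaussian quasi maximum likelihood estimator (QMLE) converges at rate $\sqrt n$ to a normal vector, or to its projection on a half-space when the right slope is zero. It assumes stationarity, $\E[z_0^4]<\infty$, and a continuous and strictly positive density for $z_0$.\smallskip

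This paper lets the shape vary as well. We study the Two-Slope Power A-GARCH (TS-PAGARCH) model
\begin{equation}
\sigma_t^\delta=\omega+\alpha_1(x_{t-1}-\gamma)_+^\delta+\alpha_2(x_{t-1}-\gamma)_-^\delta+\beta\sigma_{t-1}^\delta,\label{eq:intro}
\end{equation}
where $y_\pm=\max\{\pm y,0\}$ and the power $\delta>0$ is either known or estimated. The TS-AGARCH is the case $\delta=2$. Setting $\gamma=0$ gives the asymmetric power model of \citet{DGE93}, which contains the GJR model of \citet{GJR93} and the threshold model of \citet{Zak94}. At $\gamma$, the NIC is differentiable if $\delta>1$, has a kink if $\delta=1$ and has a cusp if $\delta<1$.\smallskip

Our main result, Theorem \ref{thm:main}, gives the joint limit distribution of the QMLE for every true power $\delta_0>0$. As in FV, the process is stationary and ergodic, $\E[z_0^4]<\infty$, and no moment of $x_t$ is assumed. At an interior parameter value, the threshold estimator behaves as follows.
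\begin{center}
\begin{tabular}{lll}
\hline
Power & Rate & Limit\\
\hline
$\delta_0>1/2$ & $\sqrt n$ & normal\\
$\delta_0=1/2$ & $\sqrt{n\log n}$ & normal\\
$\delta_0<1/2$ & $n^{1/(2\delta_0+1)}$ & maximizer of a fractional Brownian motion with drift\\
\hline
\end{tabular}
\end{center}
The other estimators, including that of the power, are asymptotically normal at rate $\sqrt n$. In the last two rows they are asymptotically independent of the threshold estimator. Thus the conclusion of FV holds exactly when $\delta_0>1/2$, a range that includes likelihoods which are not even once differentiable. We also cover the boundary case $\alpha_{1,0}=0$. This requires a further moment of $z_0$ when $\delta_0>2$, or when $\delta_0=2$ and the power is estimated.

We assume a continuous positive density only for $\delta_0\le1$. For larger powers it suffices that, with positive probability, the conditional law of the return has six support points on each side of the threshold. The theorem therefore contains that of FV, and it is stronger for the TS-AGARCH itself, where it admits bounded innovations, discrete innovations and a point mass at zero. In addition, we derive a quasi likelihood ratio test for the threshold, and we show that no estimator attains a better rate when the innovations are Gaussian.\smallskip

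For power models with the threshold fixed at zero, the QMLE is well understood. \citet{HZ11} treat known and estimated powers, \citet{FT19} allow boundary parameters, and \citet{FZ13} allow nonstationarity. The family of \citet{Hen95} combines a power with a shift, which is applied to $z_{t-1}$ instead of $x_{t-1}$. In proving asymptotic normality for that family, \citet{NKE13} set the shift to zero because the model is not differentiable in it. We know of no earlier limit distribution for an estimated kink or cusp of a GARCH news impact curve.\smallskip

The three regimes themselves are classical in the estimation of a cusp. See \citet{PR68} and \citet{IH81} for densities, \citet{PR04}, \citet{Dor15} and \citet{DJ15} for regression, \citet{DK03} for ergodic diffusions, and the survey of \citet{DKKN18}, which also sketches a nonlinear autoregression. For kinks in a conditional mean, $\sqrt n$-normality is shown by \citet{CT98} and \citet{Han17}. These results do not apply to \eqref{eq:intro}. Here each observation near the threshold affects all later volatilities, the likelihood is misspecified, the noise $z_t^2-1$ in the criterion may have only two moments, and the returns may have no mean.\smallskip

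The proof in FV integrates the Hessian along line segments, which requires a Lipschitz score. This fails for $\delta<2$. We expand the likelihood itself and take no derivative of it in $\gamma$. Two facts keep the moment conditions low. First, moving the threshold changes the log-volatility by an amount that has a nonrandom H\"older bound. Second, there is only one irregular coordinate, and in one dimension second moments suffice for chaining. The information about a cusp is computed by conditioning on the past, so that ergodicity can replace mixing conditions. For the regular coordinates we bound ratios of volatilities by products of iid variables, as in \citet{JR04} and FV.\smallskip

Section \ref{sec:process} defines the process and Section \ref{sec:est} the estimator. Section \ref{sec:asy} states the asymptotic results. The proofs are collected in the Appendix.

\section{The TS-PAGARCH process}\label{sec:process}
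Let $\theta=(\omega,\alpha_1,\alpha_2,\gamma,\beta,\delta)^\top$ with $\omega,\alpha_2,\beta,\delta>0$, $\alpha_1\ge0$ and $\gamma\in\R$. Put $g_\theta(y)=\alpha_1y_+^\delta+\alpha_2y_-^\delta$. In terms of $h_t=\sigma_t^\delta$, the model is
\begin{equation}
x_t=\sigma_tz_t,\qquad h_{t+1}=\Psi(h_t,z_t),\qquad \Psi(h,z)=\omega+g_\theta(h^{1/\delta}z-\gamma)+\beta h,\label{eq:model}
\end{equation}
where $\{z_t:t\in\mathbb Z\}$ is iid with $\E[z_0]=0$ and $\E[z_0^2]=1$. A \emph{stationary solution} is a strictly stationary sequence $\{(\sigma_t,z_t):t\in\mathbb Z\}$ that satisfies \eqref{eq:model} and in which $z_t$ is independent of $\F_{t-1}=\sigma((\sigma_s,z_s):s\le t-1)$. Note that $\sigma_t$ is $\F_{t-1}$-measurable.

\subsection{Stochastic properties}
As for $\delta=2$, there is a sufficient condition for stationarity that does not involve the threshold, namely
\begin{equation}
\E[\log(\beta+g_\theta(z_0))]<0.\label{eq:lyap}
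\end{equation}
\begin{theorem}\label{thm:stat}
If \eqref{eq:lyap} holds, then \eqref{eq:model} has a stationary and ergodic solution. Moreover, there is $p>0$ such that $\E[\sigma_0^p]$ and $\E[|x_0|^p]$ are bounded, uniformly over all stationary solutions and over $\gamma$ in any bounded set.
\end{theorem}
No density is assumed here. We neither claim nor need uniqueness or geometric ergodicity.

\section{Likelihood based estimation}\label{sec:est}
We observe $x_0,\dots,x_n$, generated by a parameter $\theta_0$. The Gaussian quasi log-likelihood is
\begin{gather*}
\hat\LL_n(\theta)=\sum_{t=1}^n\hat\ell_t(\theta),\qquad \hat\ell_t(\theta)=-\frac12\Big(\log\hat\sigma_t^2(\theta)+\frac{x_t^2}{\hat\sigma_t^2(\theta)}\Big),\\
\hat\sigma_t^\delta(\theta)=\omega+g_\theta(x_{t-1}-\gamma)+\beta\hat\sigma_{t-1}^\delta(\theta).
\end{gather*}
The starting value $\hat\sigma_0>0$ may be random, but is the same for all $\theta$ and $n$. The QMLE $\hat\theta_n$ is any measurable maximizer of the continuous function $\hat\LL_n$ on
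\[
\Theta=[\omega_L,\omega_U]\times[0,\alpha_U]\times[\alpha_L,\alpha_U]\times[\gamma_L,\gamma_U]\times[\beta_L,\beta_U]\times[\delta_L,\delta_U],
\]
where $\omega_L,\alpha_L,\beta_L,\delta_L>0$, $\beta_U<1$, and the first five intervals have positive length. If $\delta_L<\delta_U$, we say that the power is \emph{estimated}. If $\delta_L=\delta_U$, it is \emph{known}, and the sixth coordinate is deleted from $\Theta$ and from all vectors below.

Let $\psi$ denote $\theta$ without the coordinate $\gamma$. The function $\hat\LL_n$ is smooth in $\psi$. As a function of $\gamma$, it inherits the singularity of $g_\theta$ at each of the points $x_0,\dots,x_{n-1}$. Its second derivative is in general unbounded when $\delta<2$, and its first derivative in general fails to exist at these points when $\delta\le1$.

\section{Asymptotic properties of the QMLE}\label{sec:asy}
We use the following assumptions, in which $\mathcal Z$ is the support of $z_0$.
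\begin{itemize}
\item[A1.] $\theta_0\in\Theta$ satisfies \eqref{eq:lyap}, and the data come from a stationary and ergodic solution.
\item[A2.] With positive probability, the set $\{\sigma_0z:z\in\mathcal Z\}$ has at least six points below $\gamma_0$ and at least six points above $\gamma_0$.
\item[A3.] $\E[z_0^4]<\infty$. If $\delta_0\le1$, then $z_0$ has a continuous and strictly positive density $f$.
\item[A4.] One of the following holds.
\begin{itemize}
\item[(a)] $\theta_0$ is an interior point of $\Theta$.
\item[(b)] $\alpha_{1,0}=0$, the other coordinates of $\theta_0$ are interior, and $\E[(z_0)_+^{2d}]<\infty$, with $d=\delta_0$ if the power is known and with some $d>\delta_0$ if it is estimated.
\end{itemize}
\end{itemize}
Assumption A2 holds whenever $\mathcal Z$ is unbounded in both directions. Since $h_0\ge\omega_0$, it also holds if $\mathcal Z$ has six points on each side of the interval $\{z:|z|\le|\gamma_0|\omega_0^{-1/\delta_0}\}$. Some condition of this kind is needed, because $\alpha_1$ is not identified if returns never exceed $\gamma_0$.

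\begin{theorem}\label{thm:cons}
Under A1 and A2, $\hat\theta_n\asto\theta_0$.
\end{theorem}

We now introduce the quantities in the limit distribution. Write $g=g_{\theta_0}$, $y_t=x_t-\gamma_0$ and $\kappa=\mathbb V[z_0^2]/2$, which is positive by A2. Let $e_j$ be the $j$th unit vector. With the conventions $g'(0)=0$ and $0\log0=0$, the formal gradient of the log-variance at $\theta_0$ is
\begin{equation}
\begin{gathered}
V_t=\frac2{\delta_0}\Big(\frac1{h_t}\sum_{i=1}^\infty\beta_0^{i-1}m_{t-i}-e_6\log\sigma_t\Big),\\
m_t=\big(1,\ (y_t)_+^{\delta_0},\ (y_t)_-^{\delta_0},\ -g'(y_t),\ h_t,\ g(y_t)\log|y_t|\big)^\top.
\end{gathered}\label{eq:V}
\end{equation}
Let $U_t$ be $V_t$ without its fourth coordinate, and set
\[
\Omega=\tfrac12\E[V_tV_t^\top]\quad(\text{for }\delta_0>1/2),\qquad \Omega_\psi=\tfrac12\E[U_tU_t^\top].
\]
For a positive definite $\Sigma$ and $Z\sim\mathrm N(0,\Sigma)$, define
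\[
\hat\lambda(\Sigma)=Z\quad\text{under A4(a)},\qquad \hat\lambda(\Sigma)=Z-\frac{\min\{Z_2,0\}}{\Sigma_{22}}\Sigma e_2\quad\text{under A4(b)}.
\]

For $\delta_0\le1/2$, the information about $\gamma$ comes from returns very close to $\gamma_0$. Let $h_1^*=\omega_0+\beta_0h_0$ and $h_{i+1}^*=\Psi(h_i^*,z_i)$. This is the path that $h_1,h_2,\dots$ would follow if $x_0$ were equal to $\gamma_0$. Define
\begin{gather}
\Gamma=\frac{2J}{\delta_0^2}\,\E\bigg[\frac{f(\gamma_0/\sigma_0)}{\sigma_0}\sum_{i=1}^\infty\frac{\beta_0^{2(i-1)}}{(h_i^*)^2}\bigg]\in(0,\infty),\label{eq:Gamma}\\
J=\int_\R\big(g(y-1)-g(y)\big)^2dy\quad\text{if }\delta_0<\tfrac12,\qquad J=\frac{\alpha_{1,0}^2+\alpha_{2,0}^2}8\quad\text{if }\delta_0=\tfrac12.\notag
\end{gather}
Finally, let $H=\min\{1,\delta_0+1/2\}$. Let $B_H$ be fractional Brownian motion on $\R$, the continuous centered Gaussian process with $B_H(0)=0$ and $\E[(B_H(s)-B_H(s'))^2]=|s-s'|^{2H}$. Put
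\[
\Lambda_H=\max_{s\in\R}\big\{2B_H(s)-|s|^{2H}\big\},
\]
and let $\tau_H$ be the almost surely unique maximizer. Since $B_1(s)=sB_1(1)$, we have $\tau_1\sim\mathrm N(0,1)$ and $\Lambda_1\sim\chi_1^2$.

\begin{theorem}\label{thm:main}
Suppose that A1--A4 hold, and let $n\to\infty$.
\begin{itemize}
\item[(i)] If $\delta_0>1/2$, then $\Omega$ is finite and positive definite, and
\[
\sqrt n(\hat\theta_n-\theta_0)\dto\hat\lambda(\kappa\Omega^{-1}).
\]
\item[(ii)] If $\delta_0=1/2$, then
\[
\big(\sqrt n(\hat\psi_n-\psi_0),\ \sqrt{n\log n}\,(\hat\gamma_n-\gamma_0)\big)\dto\big(\hat\lambda(\kappa\Omega_\psi^{-1}),\ \mathrm N(0,\kappa/\Gamma)\big).
\]
\item[(iii)] If $\delta_0<1/2$, then
\[
\big(\sqrt n(\hat\psi_n-\psi_0),\ n^{1/(2\delta_0+1)}(\hat\gamma_n-\gamma_0)\big)\dto\big(\hat\lambda(\kappa\Omega_\psi^{-1}),\ (\kappa/\Gamma)^{1/(2\delta_0+1)}\tau_H\big).
\]
\end{itemize}
In (ii) and (iii), $\Omega_\psi$ is finite and positive definite, and the two components of the limit are independent.
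\end{theorem}

\begin{remark}
Let $\delta_L=\delta_U=2$. Then $\Omega$ is the matrix in Theorem 4.2 of FV, and the moment conditions in A3 and A4 reduce to $\E[z_0^4]<\infty$. Part (i) gives both cases of that theorem, with the density assumption weakened to A2.
\end{remark}

\begin{remark}
The moment condition in A4(b) follows from A3 if $\delta_0<2$. For a known power, it is necessary for $\Omega_\psi$ to be finite. Indeed, when $\alpha_{1,0}=0$, the second coordinate of $V_1$ is at least $(2/\delta_0)(\sigma_0z_0-\gamma_0)_+^{\delta_0}/(\omega_0+\beta_0h_0)$.
\end{remark}

A $t$-test for $\gamma$ would require knowledge of the rate and, for $\delta_0\le1/2$, an estimate of $f$. As in threshold regression \citep{Han00}, a likelihood ratio avoids such scale factors. For the hypothesis $\mathrm H_0:\gamma=\gamma_0$, define
\[
\mathrm{LR}_n=\frac2{\hat\kappa_n}\Big(\max_{\theta\in\Theta}\hat\LL_n(\theta)-\max_{\theta\in\Theta:\,\gamma=\gamma_0}\hat\LL_n(\theta)\Big),\qquad
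\hat\kappa_n=\frac1{2n}\sum_{t=1}^n\Big(\frac{x_t^2}{\hat\sigma_t^2(\hat\theta_n)}-1\Big)^2.
\]
Let $q_a(H)$ be the $(1-a)$-quantile of $\Lambda_H$, and let $\hat H_n=\min\{1,\hat\delta_n+1/2\}$, with $\hat\delta_n=\delta_0$ if the power is known.

\begin{corollary}\label{cor:LR}
Suppose that A1--A4 hold.
\begin{itemize}
\item[(a)] If $\alpha_{1,0}>0$ or $\delta_0\le1/2$, then $\mathrm{LR}_n\dto\Lambda_H$, which is $\chi_1^2$ for $\delta_0\ge1/2$. Moreover, $\P(\mathrm{LR}_n>q_a(\hat H_n))\to a$ for each $a\in(0,1/2)$.
\item[(b)] If $\alpha_{1,0}=0$ and $\delta_0>1/2$, then $\mathrm{LR}_n$ has a limit distribution that is stochastically no larger than the equal mixture of $\chi_1^2$ and $\chi_2^2$.
\end{itemize}
\end{corollary}
The test in (a) can be carried out without knowing which of the three regimes holds. Like Theorem \ref{thm:main}, the corollary concerns a fixed $\theta_0$, and we do not claim uniformity near $\delta_0=1/2$.

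Our last result shows that the rates cannot be improved, even if $\psi_0$ is known. Let $r_n=n^{1/(2H)}$ if $\delta_0\ne1/2$, and $r_n=\sqrt{n\log n}$ if $\delta_0=1/2$.

\begin{theorem}\label{thm:lower}
Let $z_0\sim\mathrm N(0,1)$, and let $\theta_0\in\Theta$ satisfy \eqref{eq:lyap}. For each $\gamma$, let $\P_\gamma$ be the law of a stationary solution with parameter $(\psi_0,\gamma)$. Then, for every $K>0$,
\[
\liminf_{n\to\infty}\ \inf_{\tilde\gamma_n}\ \max_{\gamma\in\{\gamma_0,\,\gamma_0+2K/r_n\}}\P_\gamma\big(r_n|\tilde\gamma_n-\gamma|\ge K\big)>0,
\]
where the infimum is over all estimators based on $x_0,\dots,x_n$.
\end{theorem}

\begin{thebibliography}{99}\small
\bibitem[Andrews(1999)]{And99} Andrews, D.W.K. (1999). Estimation when a parameter is on a boundary. \emph{Econometrica} 67, 1341--1383.
\bibitem[Bercu and Touati(2008)]{BT08} Bercu, B. and A. Touati (2008). Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.} 18, 1848--1869.
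\bibitem[Bollerslev(1986)]{Bol86} Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. \emph{J. Econometrics} 31, 307--327.
\bibitem[Chan and Tsay(1998)]{CT98} Chan, K.S. and R.S. Tsay (1998). Limiting properties of the least squares estimator of a continuous threshold autoregressive model. \emph{Biometrika} 85, 413--426.
\bibitem[Dachian et al.(2018)]{DKKN18} Dachian, S., N. Kordzakhia, Yu.A. Kutoyants and A. Novikov (2018). Estimation of cusp location of stochastic processes: a survey. \emph{Stat. Inference Stoch. Process.} 21(2). arXiv:1711.03740.
\bibitem[Dachian and Kutoyants(2003)]{DK03} Dachian, S. and Yu.A. Kutoyants (2003). On cusp estimation of ergodic diffusion process. \emph{J. Statist. Plann. Inference} 117, 153--166.
\bibitem[Ding et al.(1993)]{DGE93} Ding, Z., C.W.J. Granger and R.F. Engle (1993). A long memory property of stock market returns and a new model. \emph{J. Empirical Finance} 1, 83--106.
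\bibitem[D\"oring(2015)]{Dor15} D\"oring, M. (2015). Asymmetric cusp estimation in regression models. \emph{Statistics} 49, 1279--1297.
\bibitem[D\"oring and Jensen(2015)]{DJ15} D\"oring, M. and U. Jensen (2015). Smooth change point estimation in regression models with random design. \emph{Ann. Inst. Statist. Math.} 67, 595--619.
\bibitem[Engle and Ng(1993)]{EN93} Engle, R.F. and V.K. Ng (1993). Measuring and testing the impact of news on volatility. \emph{J. Finance} 48, 1749--1778.
\bibitem[Francq and Thieu(2019)]{FT19} Francq, C. and L.Q. Thieu (2019). QML inference for volatility models with covariates. \emph{Econometric Theory} 35, 37--72.
\bibitem[Francq and Zako\"ian(2013)]{FZ13} Francq, C. and J.-M. Zako\"ian (2013). Inference in nonstationary asymmetric GARCH models. \emph{Ann. Statist.} 41, 1970--1998.
\bibitem[Frederiksen and Vilandt(2026)]{FV26} Frederiksen, J.F. and F. Vilandt (2026). Two-Slope A-GARCH: Quasi maximum likelihood estimation and empirical evidence. arXiv:2610.40047.
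\bibitem[Glosten et al.(1993)]{GJR93} Glosten, L.R., R. Jagannathan and D.E. Runkle (1993). On the relation between the expected value and the volatility of the nominal excess return on stocks. \emph{J. Finance} 48, 1779--1801.
\bibitem[Hall and Heyde(1980)]{HH80} Hall, P. and C.C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\bibitem[Hamadeh and Zako\"ian(2011)]{HZ11} Hamadeh, T. and J.-M. Zako\"ian (2011). Asymptotic properties of LS and QML estimators for a class of nonlinear GARCH processes. \emph{J. Statist. Plann. Inference} 141, 488--507.
\bibitem[Hansen(2000)]{Han00} Hansen, B.E. (2000). Sample splitting and threshold estimation. \emph{Econometrica} 68, 575--603.
\bibitem[Hansen(2017)]{Han17} Hansen, B.E. (2017). Regression kink with an unknown threshold. \emph{J. Bus. Econom. Statist.} 35, 228--240.
\bibitem[Hentschel(1995)]{Hen95} Hentschel, L. (1995). All in the family: Nesting symmetric and asymmetric GARCH models. \emph{J. Financial Economics} 39, 71--104.
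\bibitem[Ibragimov and Has'minskii(1981)]{IH81} Ibragimov, I.A. and R.Z. Has'minskii (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.
\bibitem[Jensen and Rahbek(2004)]{JR04} Jensen, S.T. and A. Rahbek (2004). Asymptotic inference for nonstationary GARCH. \emph{Econometric Theory} 20, 1203--1226.
\bibitem[Kim and Pollard(1990)]{KP90} Kim, J. and D. Pollard (1990). Cube root asymptotics. \emph{Ann. Statist.} 18, 191--219.
\bibitem[Nzouankeu Nana et al.(2013)]{NKE13} Nzouankeu Nana, G.-A., R. Korn and C. Erlwein-Sayer (2013). GARCH-extended models: theoretical properties and applications. arXiv:1307.6685.
\bibitem[Prakasa Rao(1968)]{PR68} Prakasa Rao, B.L.S. (1968). Estimation of the location of the cusp of a continuous density. \emph{Ann. Math. Statist.} 39, 76--87.
\bibitem[Prakasa Rao(2004)]{PR04} Prakasa Rao, B.L.S. (2004). Estimation of cusp in nonregular nonlinear regression models. \emph{J. Multivariate Anal.} 88, 243--251.
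\bibitem[Tsybakov(2009)]{Tsy09} Tsybakov, A.B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[van der Vaart and Wellner(1996)]{VW96} van der Vaart, A.W. and J.A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem[Zako\"ian(1994)]{Zak94} Zako\"ian, J.-M. (1994). Threshold heteroskedastic models. \emph{J. Econom. Dynam. Control} 18, 931--955.
\end{thebibliography}

\appendix
\section{Appendix}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm. The letter $c$ denotes a positive nonrandom constant that may change between occurrences. It never depends on $n$, on time or lag indices, or on the arguments of the function being bounded. Since $(y+u)_\pm\le y_\pm+|u|$, for each $\theta$ and $\varepsilon>0$ there is $c_\varepsilon$ such that
\begin{equation}
g_\theta(y+u)\le(1+\varepsilon)g_\theta(y)+c_\varepsilon|u|^\delta,\qquad y,u\in\R.\label{eq:shift}
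\end{equation}
We also use a consequence of Rolle's theorem: a nontrivial linear combination of three distinct real powers of $s$ has at most two zeros in $s>0$.

\subsection{Proof of stochastic properties}
\pf{Proof of Theorem \ref{thm:stat}} Put $A(z)=\beta+g_\theta(z)$. The function $s\mapsto\E[A(z_0)^s]$ is finite on $[0,2/\delta]$, and its right derivative at zero is negative by \eqref{eq:lyap}. Choose $0<s<\min\{1,2/\delta\}$ and $\varepsilon>0$ with $\lambda=(1+\varepsilon)^s\E[A(z_0)^s]<1$. By \eqref{eq:shift}, $\Psi(h,z)\le(1+\varepsilon)A(z)h+b$, where $b=\omega+c_\varepsilon|\gamma|^\delta$. Hence the chain $\{h_t\}$ on $[\omega,\infty)$ satisfies
\[
\E[h_t^s\mid h_0]\le\lambda^th_0^s+b^s/(1-\lambda).
\]
It is a Feller chain because $\Psi$ is continuous, and its laws from a fixed starting point are tight. By the Krylov--Bogolyubov theorem it has an invariant law. Under any invariant law, Jensen's inequality gives
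\[
\E[h_0^s\wedge M]=\E[h_t^s\wedge M]\le\E\big[(\lambda^th_0^s+b^s/(1-\lambda))\wedge M\big].
\]
Letting $t\to\infty$ and then $M\to\infty$ yields $\E[h_0^s]\le b^s/(1-\lambda)$. This proves the moment bounds with $p=s\delta<2$.

The invariant laws thus form a nonempty, convex and weakly compact set, which has an extreme point $\pi$. The invariant laws of the chain $\{(h_t,z_t)\}$ are exactly the products of an invariant law of $\{h_t\}$ with the law of $z_0$. So the product formed from $\pi$ is also extreme, and the corresponding two-sided stationary chain is ergodic.\done

\subsection{Proofs of asymptotic properties of the QMLE}
Assume A1 and A2. Define
\begin{equation}
h_t(\theta)=\sum_{i=1}^\infty\beta^{i-1}\big(\omega+g_\theta(x_{t-i}-\gamma)\big),\quad \sigma_t(\theta)=h_t(\theta)^{1/\delta},\quad v_t(\theta)=\log\sigma_t^2(\theta),\label{eq:series}
\end{equation}
and let $\ell_t$ and $\LL_n$ be $\hat\ell_t$ and $\hat\LL_n$ with $\sigma_t(\theta)$ in place of $\hat\sigma_t(\theta)$. By Theorem \ref{thm:stat}, the series converges uniformly on $\Theta$ almost surely, and $\sup_\Theta h_t(\theta)$ has a finite moment of some positive order. As $h_t(\theta)\ge\omega_L$, the variable $\sup_\Theta|\log h_t(\theta)|$ has moments of all orders. Iterating \eqref{eq:model} shows that $h_t(\theta_0)=h_t$.

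We have $|h_t(\theta)-\hat\sigma_t^\delta(\theta)|\le C\beta_U^t$ on $\Theta$ for a finite random variable $C$. The maps $h\mapsto\log h$ and $h\mapsto h^{-2/\delta}$ are Lipschitz on $[\omega_L,\infty)$, uniformly in $\delta$. Hence
\begin{equation}
\sum_{t=1}^\infty\sup_\Theta\Big\{|\hat\ell_t(\theta)-\ell_t(\theta)|+\Big|\frac{x_t^2}{\hat\sigma_t^2(\theta)}-\frac{x_t^2}{\sigma_t^2(\theta)}\Big|\Big\}\le cC\sum_{t=1}^\infty\beta_U^t(1+x_t^2)<\infty\quad\text{a.s.}\label{eq:init}
\end{equation}

\subsubsection{Consistency}
\begin{lemma}\label{lem:id}
The variable $h_0$ is not degenerate. If $\theta\in\Theta$ and $\sigma_0(\theta)=\sigma_0$ a.s., then $\theta=\theta_0$.
\end{lemma}
\pf{Proof} The function $g$ is strictly decreasing on $(-\infty,0)$. So, on the event in A2, the conditional law of $h_1$ given $\sigma_0$ is not degenerate. This proves the first claim.

By stationarity, $\sigma_1(\theta)=\sigma_1$ a.s. This says that $N(x_0)=N_0(x_0)$ a.s., where
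\[
N(x)=\big(k+g_\theta(x-\gamma)\big)^{1/\delta},\qquad N_0(x)=\big(k_0+g(x-\gamma_0)\big)^{1/\delta_0},
\]
with $k=\omega+\beta\sigma_0^\delta$ and $k_0=\omega_0+\beta_0h_0$. By independence of $z_0$ and $\sigma_0$, continuity and A2, we can fix a value of $\sigma_0$ for which $N$ and $N_0$ agree at six points on each side of $\gamma_0$. On the closed interval between $\gamma$ and $\gamma_0$, one of the two functions is strictly decreasing and the other is nondecreasing, so they agree at most once there. Hence they agree at five points below $\gamma\wedge\gamma_0$ and at five points above $\gamma\vee\gamma_0$.

The inverse of the left branch of $N$ is $s\mapsto\gamma-\alpha_2^{-1/\delta}(s^\delta-k)^{1/\delta}$. Its derivative is $-\alpha_2^{-1/\delta}(1-ks^{-\delta})^{1/\delta-1}$, and the logarithmic derivative of the latter is $(1-\delta)k/(s(s^\delta-k))$. The same formulas hold for $N_0$. The two inverses agree at five points. By Rolle's theorem their derivatives agree at four points, and the logarithmic derivatives of these at three. Thus
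\[
(1-\delta)k\,s^{\delta_0}-(1-\delta_0)k_0\,s^\delta+kk_0(\delta-\delta_0)
\]
has three positive zeros, which forces $\delta=\delta_0$.

Now let $F=N^\delta-N_0^\delta$. For $x>\gamma\vee\gamma_0$,
\[
F'(x)=\delta(x-\gamma_0)^{\delta-1}\Big[\alpha_1\Big(\frac{x-\gamma}{x-\gamma_0}\Big)^{\delta-1}-\alpha_{1,0}\Big].
\]
The bracket is constant or strictly monotone, and it has four zeros. So $F$ vanishes on this half-line, and in the same way on $x<\gamma\wedge\gamma_0$. By continuity $F(\gamma)=F(\gamma_0)=0$, and therefore $\gamma=\gamma_0$. It follows that $k=k_0$ and $g_\theta=g$. The identity $N(x_0)=N_0(x_0)$ now reads $\omega+\beta h_0=\omega_0+\beta_0h_0$ a.s. The first claim gives $\beta=\beta_0$ and $\omega=\omega_0$.\done

\pf{Proof of Theorem \ref{thm:cons}} We use Wald's argument. Let $\phi(y)=e^{-y}-1+y$, which is positive for $y\ne0$. The function $\ell_0$ is continuous and bounded above by a constant, and $\ell_0(\theta_0)$ is integrable. By Lemma \ref{lem:id},
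\[
\E[\ell_0(\theta_0)]-\E[\ell_0(\theta)]=\tfrac12\E\big[\phi(v_0(\theta)-v_0(\theta_0))\big]\in(0,\infty],\qquad\theta\ne\theta_0.
\]
By monotone convergence, each $\theta\ne\theta_0$ has an open neighborhood $O$ in $\Theta$ with $\E[\sup_O\ell_0]<\E[\ell_0(\theta_0)]$. Finitely many of these cover $\{\theta\in\Theta:|\theta-\theta_0|\ge\varepsilon\}$. For each of them, the ergodic theorem and \eqref{eq:init} give $\limsup_n\sup_On^{-1}\hat\LL_n<\lim_nn^{-1}\hat\LL_n(\theta_0)$ a.s. Hence $|\hat\theta_n-\theta_0|<\varepsilon$ eventually, almost surely.\done

\subsubsection{Defining the score and the threshold increments}
Assume A1--A4 from now on. The symbol $\partial$ denotes differentiation in $\psi$ only, one-sided at $\alpha_1=0$. The series \eqref{eq:series} may be differentiated term by term in $\psi$, and the derivatives are jointly continuous in $\theta$. We have $\partial v_t(\theta_0)=U_t$ and
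\begin{equation}
\begin{aligned}
\partial\ell_t(\theta)&=\frac12\Big(\frac{x_t^2}{\sigma_t^2(\theta)}-1\Big)\partial v_t(\theta),\\
\partial^2\ell_t(\theta)&=\frac12\Big(\frac{x_t^2}{\sigma_t^2(\theta)}-1\Big)\partial^2v_t(\theta)-\frac{x_t^2}{2\sigma_t^2(\theta)}\partial v_t(\theta)\partial v_t(\theta)^\top.
\end{aligned}\label{eq:derivs}
\end{equation}
Put $\xi_t=z_t^2-1$, so that $\E[\xi_t^2]=2\kappa$, and put $\nu=(\delta_0\wedge1)/2$. For $|u|\le1/6$, define
\[
G_t(u)=g(y_t-u)-g(y_t),\qquad R_t(u)=\frac2{\delta_0h_t}\sum_{i=1}^\infty\beta_0^{i-1}G_{t-i}(u).
\]
Then $R_t(u)$ is $\F_{t-1}$-measurable, and
\begin{equation}
D_t(u):=v_t(\psi_0,\gamma_0+u)-v_t(\theta_0)=\frac2{\delta_0}\log\Big(1+\frac{\delta_0}2R_t(u)\Big).\label{eq:D}
\end{equation}
If $\delta_0\le1$, then $g$ is H\"older of order $\delta_0$ on $\R$. If $\delta_0>1$, then $|g'|\le c(1+g)$. Using \eqref{eq:shift} and $\sum_i\beta_0^{i-1}(1+g(y_{t-i}))\le ch_t$, we obtain in both cases
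\begin{equation}
|G_t(u)-G_t(u')|\le c|u-u'|^{2\nu}(1+g(y_t)),\qquad|R_t(u)-R_t(u')|\le c|u-u'|^{2\nu}.\label{eq:holder}
\end{equation}

For $|u|\le1/3$, let $\rho(u)=|u|^H$ if $\delta_0\ne1/2$, and $\rho(u)=|u|(\log u^{-2})^{1/2}$ if $\delta_0=1/2$, with $\rho(0)=0$. This function increases in $|u|$, and for some $q<2^{-1/2}$,
\begin{equation}
\tfrac12\rho(u)\le\rho(u/2)\le q\rho(u),\qquad\lim_{n\to\infty}n\rho(s/r_n)^2=|s|^{2H}.\label{eq:rho}
\end{equation}
If $\delta_0\le1/2$, then $|u|/\rho(u)\to0$ as $u\to0$.

Suppose that $\delta_0\le1$. Given $\F_{t-1}$, the variable $y_t$ has the continuous density $p_t(y)=f((y+\gamma_0)/\sigma_t)/\sigma_t$. Since $\sigma_t$ is bounded away from zero, $p_t\le c$ on $[-1,1]$. With $w=|u-u'|$, the H\"older property and the mean value theorem give
\[
|g(y-u)-g(y-u')|\le cw\,(|y-u|\vee w)^{\delta_0-1},
\]
which is at most $cw$ for $|y|>1$. Integration yields
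\begin{equation}
\E\big[|G_t(u)-G_t(u')|\,\big|\,\F_{t-1}\big]\le c|u-u'|,\quad \E\big[|G_t(u)-G_t(u')|^2\,\big|\,\F_{t-1}\big]\le c\rho(u-u')^2.\label{eq:cond}
\end{equation}
From \eqref{eq:cond} and Minkowski's inequality if $\delta_0\le1$, and from \eqref{eq:holder} if $\delta_0>1$,
\begin{equation}
\|R_t(u)-R_t(u')\|_2\le c\rho(u-u').\label{eq:L2}
\end{equation}

Below, $\varepsilon_n\to0$ is any nonrandom sequence in $(0,1/6]$, and sums over $t$ run from $1$ to $n$. For a random function $F$, put
\[
|F|_n=\sup_{|u|\le\varepsilon_n}\frac{|F(u)|}{1+n\rho(u)^2}.
\]
We call a sequence $F_n$ \emph{negligible} if $|F_n|_n\to0$ in probability.

\subsubsection{Asymptotic distribution}
The proofs rest on the following expansion. The auxiliary Lemmas \ref{lem:R}--\ref{lem:mom} are proved at the end and do not depend on it.

\begin{lemma}\label{lem:exp}
Uniformly over $\theta=(\psi_0+w,\gamma_0+u)\in\Theta$ with $|w|,|u|\le\varepsilon_n$,
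\begin{align*}
\hat\LL_n(\theta)-\hat\LL_n(\theta_0)&=\frac12\sum_t\xi_t\big(w^\top U_t+R_t(u)\big)-\frac14\sum_t\big(w^\top U_t+R_t(u)\big)^2\\
&\quad+o_\P\big(1+n|w|^2+n\rho(u)^2\big).
\end{align*}
\end{lemma}
\pf{Proof} By \eqref{eq:init}, $\hat\LL_n-\LL_n$ converges uniformly to a continuous function, almost surely. Its oscillation over shrinking neighborhoods of $\theta_0$ thus tends to zero, and we may replace $\hat\LL_n$ by $\LL_n$. By Lemma \ref{lem:R}, in each regime,
\begin{equation}
\sum_tR_t(u)^2=O_\P\big(1+n\rho(u)^2\big)\quad\text{uniformly in }|u|\le\varepsilon_n.\label{eq:R2}
\end{equation}

\emph{Step 1: the threshold.} With $\phi(y)=e^{-y}-1+y$,
\[
\LL_n(\psi_0,\gamma_0+u)-\LL_n(\theta_0)=\frac12\sum_t\xi_t\big(1-e^{-D_t(u)}\big)-\frac12\sum_t\phi(D_t(u)).
\]
By \eqref{eq:holder}, $|R_t(u)|\le c\varepsilon_n^\nu$. So \eqref{eq:D} gives $\phi(D_t)=\frac12R_t^2(1+O(\varepsilon_n^\nu))$ and $1-e^{-D_t}=R_t+\chi(R_t)$, where $\chi(0)=0$ and $|\chi'(r)|\le c|r|$ near zero. By \eqref{eq:L2} and the orthogonality of martingale differences, $\sum_t\xi_t\chi(R_t(u))$ satisfies Lemma \ref{lem:max}(i) with $A=c\varepsilon_n^\nu$. Together with \eqref{eq:R2}, this shows that the display equals $\frac12\sum_t\xi_tR_t(u)-\frac14\sum_tR_t(u)^2$ plus a negligible term.

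\emph{Step 2: the score in $\psi$.} Let $U_t(u)=\partial v_t(\psi_0,\gamma_0+u)$. By \eqref{eq:derivs},
\[
2\,\partial\LL_n(\psi_0,\gamma_0+u)=\sum_t\xi_te^{-D_t(u)}U_t(u)+\sum_t\big(e^{-D_t(u)}-1\big)U_t(u).
\]
By \eqref{eq:holder} and Lemma \ref{lem:mom}, $e^{-D_t(u)}U_t(u)$ is H\"older of order $\nu$ with constant $cW_t$. Lemma \ref{lem:max}(ii) shows that the first sum is $\sum_t\xi_tU_t+o_\P(\sqrt n)$, uniformly in $u$. The second sum differs from $-\sum_tR_t(u)U_t$ by at most $c\varepsilon_n^\nu\sum_t|R_t(u)|W_t$. By the Cauchy--Schwarz inequality and \eqref{eq:R2}, this is $o_\P(\sqrt n+n\rho(u))$. After multiplication by $|w|$, both errors are $o_\P(1+n|w|^2+n\rho(u)^2)$.

\emph{Step 3: the Hessian in $\psi$.} By \eqref{eq:derivs} and Lemma \ref{lem:mom}, the continuous function $\partial^2\ell_t(\theta)$ is dominated near $\theta_0$ by the integrable variable $c(1+z_t^2)Y_tW_t^2$. Its mean at $\theta_0$ is $-\Omega_\psi$. By dominated convergence, $\E[\sup_{|\theta-\theta_0|\le\varepsilon}|\partial^2\ell_t(\theta)-\partial^2\ell_t(\theta_0)|]\to0$ as $\varepsilon\to0$. The ergodic theorem then gives $n^{-1}\partial^2\LL_n(\theta)\to-\Omega_\psi$ a.s., uniformly over $|\theta-\theta_0|\le2\varepsilon_n$. It also gives $n^{-1}\sum_tU_tU_t^\top\to2\Omega_\psi$.

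A second order Taylor expansion of $\psi\mapsto\LL_n(\psi,\gamma_0+u)$ around $\psi_0$, combined with the three steps, proves the lemma.\done

\pf{Proof of Theorem \ref{thm:main}} The matrices are finite and positive definite by Lemma \ref{lem:pd}. By Theorem \ref{thm:cons} we can choose $\varepsilon_n$ with $\sqrt n\varepsilon_n\to\infty$ and $\P(|\hat\theta_n-\theta_0|\le\varepsilon_n)\to1$.

We use the argmax theorem \citep[Theorem 3.2.2]{VW96}. It says that if random criteria converge weakly, uniformly on compact sets, to a continuous process with an a.s.\ unique maximizer, and if their maximizers are tight, then these converge in distribution to the maximizer of the limit. Here the index set $\mathcal C$ is the whole space under A4(a), and the half-space with nonnegative second coordinate under A4(b). Each compact subset of $\mathcal C$ eventually lies in the centered and rescaled parameter space.

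\emph{Case (i).} Let $\lambda=\sqrt n(\theta-\theta_0)$ and $S_n=(2\sqrt n)^{-1}\sum_t\xi_tV_t$. Lemmas \ref{lem:exp} and \ref{lem:R}(i), the Cauchy--Schwarz inequality and the ergodic theorem give
\begin{equation}
\hat\LL_n(\theta)-\hat\LL_n(\theta_0)=\lambda^\top S_n-\tfrac12\lambda^\top\Omega\lambda+o_\P(1+|\lambda|^2),\label{eq:reg}
\end{equation}
uniformly over $|\theta-\theta_0|\le\varepsilon_n$. The central limit theorem for stationary ergodic martingale differences gives $S_n\dto S\sim\mathrm N(0,\kappa\Omega)$. The left side of \eqref{eq:reg} is nonnegative at $\hat\theta_n$, so $\sqrt n(\hat\theta_n-\theta_0)$ is tight. As in \citet{And99}, the unique maximizer of $\lambda^\top S-\frac12\lambda^\top\Omega\lambda$ on $\mathcal C$ is the projection of $Z=\Omega^{-1}S$ on $\mathcal C$ in the norm defined by $\Omega$. This projection is $\hat\lambda(\kappa\Omega^{-1})$.

\emph{Cases (ii) and (iii).} Now let $\lambda=\sqrt n(\psi-\psi_0)$, $S_n=(2\sqrt n)^{-1}\sum_t\xi_tU_t$ and $M_n(u)=\frac12\sum_t\xi_tR_t(u)$. Lemmas \ref{lem:exp} and \ref{lem:R}(ii) give
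\begin{equation}
\begin{aligned}
\hat\LL_n(\theta)-\hat\LL_n(\theta_0)&=\lambda^\top S_n-\tfrac12\lambda^\top\Omega_\psi\lambda+M_n(u)-\tfrac12\Gamma n\rho(u)^2\\
&\quad+o_\P\big(1+|\lambda|^2+n\rho(u)^2\big).
\end{aligned}\label{eq:cusp}
\end{equation}
Let $d_n^2$ be the value of $|\lambda|^2+n\rho(u)^2$ at $\hat\theta_n$. By \eqref{eq:L2}, Lemma \ref{lem:max}(i) applies to $M_n$ with $A=c$. So \eqref{eq:cusp} gives
\[
0\le O_\P(1)\big(1+d_n^{3/2}\big)-c^{-1}d_n^2+o_\P(1+d_n^2).
\]
Hence $d_n$ is tight, and by \eqref{eq:rho} so is $r_n(\hat\gamma_n-\gamma_0)$.

Next, polarization and Lemma \ref{lem:R}(ii) show that, for fixed $s,s'\in\R$ and in probability,
\[
\sum_tR_t\Big(\frac s{r_n}\Big)R_t\Big(\frac{s'}{r_n}\Big)\to\Gamma\big(|s|^{2H}+|s'|^{2H}-|s-s'|^{2H}\big),\qquad \frac1{\sqrt n}\sum_tR_t\Big(\frac s{r_n}\Big)U_t\to0.
\]
Any linear combination of $S_n$ and finitely many $M_n(s/r_n)$ has the form $\sum_t\xi_tc_{nt}$ with $\F_{t-1}$-measurable $c_{nt}$. We have just seen that $\sum_tc_{nt}^2$ converges in probability to a constant. Also $\max_t|c_{nt}|\to0$ in probability, by \eqref{eq:holder} and $\E[|U_t|^2]<\infty$. As the $\xi_t$ are iid and square integrable, the conditional Lindeberg condition holds. The martingale central limit theorem \citep[Corollary 3.1]{HH80} gives convergence of the finite-dimensional distributions in
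\[
\big(S_n,\ M_n(\cdot/r_n)\big)\dto\big(S,\ \sqrt{\kappa\Gamma}\,B_H\big),
\]
where $S\sim\mathrm N(0,\kappa\Omega_\psi)$ is independent of $B_H$. On a compact interval, \eqref{eq:L2} bounds $\E[(M_n(s/r_n)-M_n(s'/r_n))^2]$ by $c|s-s'|^{2H}$ if $\delta_0<1/2$, and by $c|s-s'|^{3/2}$ if $\delta_0=1/2$. Both exponents exceed one, so Kolmogorov's criterion gives tightness in the uniform norm. With $u=s/r_n$, the criterion \eqref{eq:cusp} therefore converges weakly, uniformly on compact sets, to
\begin{equation}
\big\{\lambda^\top S-\tfrac12\lambda^\top\Omega_\psi\lambda\big\}+\big\{\sqrt{\kappa\Gamma}\,B_H(s)-\tfrac12\Gamma|s|^{2H}\big\}.\label{eq:limit}
\end{equation}
The first bracket is maximized at $\hat\lambda(\kappa\Omega_\psi^{-1})$. By self-similarity, replacing $s$ with $(\kappa/\Gamma)^{1/(2H)}s$ turns the second into a process with the law of $\frac\kappa2(2B_H(s)-|s|^{2H})$.

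It remains to see that $\tau_H$ is well defined. Self-similarity and Markov's inequality on the sets $2^j\le|s|\le2^{j+1}$ give
\begin{equation}
\P\big(2B_H(s)\ge|s|^{2H}\text{ for some }|s|\ge2^k\big)\le4\,\E\Big[\sup_{|s|\le1}|B_H(s)|\Big]\sum_{j\ge k}2^{-jH}.\label{eq:tail}
\end{equation}
So the maximum is attained. It is attained only once by Lemma 2.6 of \citet{KP90}: a continuous Gaussian process on a $\sigma$-compact metric space, all of whose increments have positive variance, a.s.\ has at most one maximizer. The argmax theorem completes the proof.\done

\pf{Proof of Corollary \ref{cor:LR}} Near $\theta_0$, $(x_t^2/\sigma_t^2(\theta)-1)^2$ is dominated by $1+z_t^4Y_t^2$, which is integrable by Lemma \ref{lem:mom}. The argument in Step 3 of Lemma \ref{lem:exp} and \eqref{eq:init} give $\hat\kappa_n\asto\kappa$. The proofs of consistency and tightness apply also to the maximizer under $\gamma=\gamma_0$. Hence the two maxima in $\mathrm{LR}_n$, centered at $\hat\LL_n(\theta_0)$, converge jointly to the corresponding maxima of the limit criterion.

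For $\delta_0\le1/2$, the first bracket of \eqref{eq:limit} cancels, and $\mathrm{LR}_n\dto\Lambda_H$. For $\delta_0>1/2$, use coordinates in which $Z$ is standard normal. The limit of $\mathrm{LR}_n$ is then the squared distance from $Z$ to the restricted cone minus the squared distance to $\mathcal C$. Under A4(a) this is $\chi_1^2$. Under A4(b), it can only increase if the restricted cone is replaced by its subspace $\{\lambda_2=\lambda_4=0\}$, which is a hyperplane within the boundary of $\mathcal C$. The result is $N_1^2+(N_2)_+^2$ with independent standard normal $N_1,N_2$. This proves (b).

It remains to justify the use of $\hat H_n$. The law of $\Lambda_H$ is weakly continuous in $H\in(1/2,1]$. Indeed, on compact intervals the law of $B_H$ is weakly continuous in $H$ by Kolmogorov's criterion. The expectation in \eqref{eq:tail} is locally bounded in $H$, by the chaining argument of Lemma \ref{lem:max}(i).

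Next, $\P(\Lambda_H=0)\le\inf_{s>0}\P(2B_H(s)\le s^{2H})=1/2$, and $\Lambda_H$ has no atom in $(0,\infty)$. The latter is clear for $H=1$. For $H<1$, let $N=B_H(1)+B_H(-1)$. By concavity,
\[
\mathrm{Cov}(B_H(s),N)\ge|s|^{2H}+1-(s^2+1)^H>0,\qquad s\ne0.
\]
So $B_H(s)=k(s)N+B'(s)$, with $B'$ independent of $N$ and $k(s)>0$ for $s\ne0$. A positive maximum is attained at some $s\ne0$, and therefore increases strictly with $N$. Given $B'$, each positive value of the maximum thus arises from at most one value of $N$, and so has probability zero.

For $a<1/2$, the set $\{x:\P(\Lambda_H\le x)=1-a\}$ is therefore a nonempty compact interval in $(0,\infty)$. By weak continuity and $\hat H_n\asto H$, the distance from $q_a(\hat H_n)$ to this interval tends to zero a.s. The rejection probability thus tends to $a$.\done

\pf{Proof of Theorem \ref{thm:lower}} Let $u_n=2K/r_n$. By Theorem \ref{thm:stat}, there is $M$ such that, for all large $n$, $h_0\le M$ has probability at least $1/2$ under both $\gamma_0$ and $\gamma_0+u_n$. Fix $h,h'\in[\omega_0,M]$. Let $P$ be the law of $(x_0,\dots,x_n)$ with threshold $\gamma_0$ and initial state $h$, and $P'$ the law with threshold $\gamma_0+u_n$ and initial state $h'$. Along a given path, the two recursions satisfy
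\[
h_t'-h_t=\beta_0^t(h'-h)+\sum_{i=1}^t\beta_0^{i-1}G_{t-i}(u_n),
\]
and $c^{-1}\le h_t'/h_t\le c$ by \eqref{eq:shift}. The bounds on $G_t$ in \eqref{eq:holder} and \eqref{eq:cond} use neither stationarity nor A4. Hence the Kullback--Leibler divergence is
\begin{align*}
\mathrm{KL}(P,P')&=\frac12\sum_{t=0}^n\E_P\Big[\phi\Big(\frac2{\delta_0}\log\frac{h_t'}{h_t}\Big)\Big]\le c\sum_{t=0}^n\E_P\Big[\Big(\frac{h_t'}{h_t}-1\Big)^2\Big]\\
&\le c\big(1+n\rho(u_n)^2\big)\le c_K.
\end{align*}
Every event $A$ satisfies $P(A)+P'(A^c)\ge\frac12\exp(-\mathrm{KL}(P,P'))$ \citep[Lemma 2.6]{Tsy09}. Integrating over $(h,h')$ with respect to the product of the two stationary laws gives $\P_{\gamma_0}(A)+\P_{\gamma_0+u_n}(A^c)\ge\frac18e^{-c_K}$. Take $A=\{r_n|\tilde\gamma_n-\gamma_0|\ge K\}$, and note that $r_n|\tilde\gamma_n-\gamma_0-u_n|\ge K$ on $A^c$.\done

\begin{lemma}\label{lem:R}
\begin{itemize}
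\item[(i)] Let $\delta_0>1/2$. The fourth coordinate $V_t^{(4)}$ of $V_t$ is square integrable. With $T_t(u)=R_t(u)-uV_t^{(4)}$, both $\sum_t\xi_tT_t(u)$ and $\sum_tT_t(u)^2$ are negligible.
\item[(ii)] Let $\delta_0\le1/2$. For each fixed $\eta\in[-1,1)$, the function
\[
\sum_t\big(R_t(u)-R_t(\eta u)\big)^2-2\Gamma(1-\eta)^{2H}n\rho(u)^2
\]
is negligible. Moreover, $\sum_t|R_t(u)||U_t|=o_\P(\sqrt n+n\rho(u))$ uniformly in $|u|\le\varepsilon_n$.
\end{itemize}
\end{lemma}
\pf{Proof of (i)} Let $\dot R_t(u)=-2(\delta_0h_t)^{-1}\sum_i\beta_0^{i-1}g'(y_{t-i}-u)$, so that $\dot R_t(0)=V_t^{(4)}$. We claim that the series converges absolutely in $L^2$, uniformly in $u$, and that for some $\nu'>0$,
\begin{equation}
\|\dot R_t(u)-\dot R_t(0)\|_2\le c|u|^{\nu'}.\label{eq:Rdot}
\end{equation}
For $\delta_0>1$, this follows as in \eqref{eq:holder} from $|g'|\le c(1+g)$ and
\[
|g'(y-u)-g'(y)|\le c|u|^{(\delta_0-1)\wedge1}(1+g(y)).
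\]
For $1/2<\delta_0\le1$, the function $g'$ is locally square integrable, and $g'$ and $g''$ are bounded on $|y|\ge1/2$. Since $p_t\le c$ on $[-1,1]$, we get $\E[g'(y_t)^2]<\infty$ and, by scaling,
\[
\E\big[(g'(y_t-u)-g'(y_t))^2\big]\le cu^2+c|u|^{2\delta_0-1}\int_\R\big(g'(y-1)-g'(y)\big)^2dy,
\]
where the integral is finite. This proves the claim.

As $g$ is locally absolutely continuous, Fubini's theorem gives $T_t(u)=\int_0^u(\dot R_t(s)-\dot R_t(0))ds$. By \eqref{eq:Rdot},
\[
\|T_t(u)-T_t(u')\|_2\le c\varepsilon_n^{\nu'}|u-u'|\quad(|u|,|u'|\le\varepsilon_n),\qquad\Big\|\sup_{|u|\le r}|T_t(u)|\Big\|_2\le cr^{1+\nu'}.
\]
The first bound and Lemma \ref{lem:max}(i) show that $\sum_t\xi_tT_t$ is negligible. Applying the second on each shell $2^{-k-1}\varepsilon_n<|u|\le2^{-k}\varepsilon_n$ gives $\E[|\sum_tT_t^2|_n]\le c\sum_{k\ge0}(2^{-k}\varepsilon_n)^{2\nu'}\to0$.\medskip

\pf{Proof of (ii)} Write $\bar G_t(u)=G_t(u)-G_t(\eta u)$. Then
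\begin{equation}
\big(R_t(u)-R_t(\eta u)\big)^2=\frac4{\delta_0^2}\sum_{i,j\ge1}\beta_0^{i+j-2}X_t^{ij}(u),\qquad X_t^{ij}(u)=\frac{\bar G_{t-i}(u)\bar G_{t-j}(u)}{h_t^2}.\label{eq:double}
\end{equation}
With $k=i\vee j$, let $\bar X_t^{ij}(u)=\E[X_t^{ij}(u)\mid\F_{t-k-1}]$. We take the version obtained by integrating over $z_{t-k},\dots,z_{t-1}$, which is continuous in $u$.

\emph{Step 1: centering.} Since $X_t^{ij}$ is $\F_{t-1}$-measurable, the differences $X_t^{ij}-\bar X_t^{ij}$ are uncorrelated at lags $k$ and larger. For $|u|,|u'|\le\varepsilon_n$ we have $|\bar G_t(u)|\le c\varepsilon_n^{\delta_0}$, and hence, by \eqref{eq:cond}, $\|X_t^{ij}(u)-X_t^{ij}(u')\|_2\le c\varepsilon_n^{\delta_0}\rho(u-u')$. Lemma \ref{lem:max}(i) gives
\[
\E\Big[\Big|\sum_t(X_t^{ij}-\bar X_t^{ij})\Big|_n\Big]\le c\sqrt k\,\varepsilon_n^{\delta_0}.
\]

\emph{Step 2: distinct lags.} If $i\ne j$, use $h_t\ge\omega_0$ and apply the first bound in \eqref{eq:cond} twice. This gives $|\bar X_t^{ij}(u)|\le cu^2$. Hence $|\sum_t\bar X_t^{ij}|_n\le c\sup_{0<|u|\le\varepsilon_n}u^2/\rho(u)^2\to0$.

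\emph{Step 3: equal lags.} Let $\mu_i(h)$ be the mean of $h_i^{-2}$ when the recursion is started at $h_1=h\ge\omega_0$. This function is continuous and bounded by $\omega_0^{-2}$. Put $\Delta_u(y)=g(y-u)-g(y-\eta u)$ and $s=t-i$. By the Markov property,
\[
\bar X_t^{ii}(u)=\int_\R\Delta_u(y)^2\,\mu_i\big(\omega_0+g(y)+\beta_0h_s\big)\,p_s(y)\,dy.
\]
Fix $b>0$. As $u\to0$, the region $|y|>b$ contributes $O(u^2)=o(\rho(u)^2)$, and
\begin{equation}
\rho(u)^{-2}\int_{-b}^b\Delta_u(y)^2dy\to(1-\eta)^{2H}J.\label{eq:J}
\end{equation}
To see \eqref{eq:J} for $\delta_0<1/2$, note that $\int_\R\Delta_u^2\,dy=J|(1-\eta)u|^{2H}$ by scaling, while $\int_{|y|>b}\Delta_u^2\,dy=O(u^2)$. For $\delta_0=1/2$, the region $|y|\le M|u|$ contributes $O(u^2)$ for each fixed $M\ge2$. On $M|u|<|y|\le b$ we have $\Delta_u(y)^2=(1-\eta)^2u^2g'(y)^2(1+O(1/M))$, where $g'(y)^2$ equals $\alpha_{1,0}^2/(4y)$ for $y>0$ and $\alpha_{2,0}^2/(4|y|)$ for $y<0$. Integrating, and letting $u\to0$ and then $M\to\infty$, gives \eqref{eq:J}.

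Put $Q_s^i=\mu_i(\omega_0+\beta_0h_s)p_s(0)$. Since $b$ is arbitrary and $\mu_i$, $g$ and $p_s$ are continuous,
\[
\zeta_s^i(\varepsilon):=\sup_{0<|u|\le\varepsilon}\big|\rho(u)^{-2}\bar X_{s+i}^{ii}(u)-(1-\eta)^{2H}JQ_s^i\big|\to0\qquad\text{as }\varepsilon\to0.
\]
Both $\zeta_s^i$ and $Q_s^i$ are bounded by a constant independent of $i$, by \eqref{eq:cond}. Therefore
\[
\E\Big[\Big|\sum_t\bar X_t^{ii}-(1-\eta)^{2H}J\,\E[Q_0^i]\,n\rho^2\Big|_n\Big]\le\E[\zeta_0^i(\varepsilon_n)]+c\Big\|\frac1n\sum_tQ_t^i-\E[Q_0^i]\Big\|_1.
\]
The right side is bounded uniformly in $i$. It tends to zero by dominated convergence and the ergodic theorem.

Now sum the bounds of Steps 1--3 with the weights in \eqref{eq:double}. Dominated convergence proves the first claim, because $4\delta_0^{-2}J\sum_i\beta_0^{2(i-1)}\E[Q_0^i]=2\Gamma$ by \eqref{eq:Gamma}.

\emph{Step 4: the cross term.} Split $\sum_t|G_{t-i}(u)|$ into the sum of the conditional means given $\F_{t-i-1}$ and a martingale. By \eqref{eq:cond}, the first part is at most $cn|u|$. By \eqref{eq:cond} and Lemma \ref{lem:max}(i), the supremum of the second over $|u|\le\varepsilon_n$ has $L^2$ norm at most $c\sqrt n\rho(\varepsilon_n)$. Summing over $i$ with weights $\beta_0^{i-1}$, and using $|u|=o(\rho(u))$, we get $\sum_t|R_t(u)|=o_\P(\sqrt n+n\rho(u))$ uniformly. For every $M>0$,
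\[
\sum_t|R_t(u)||U_t|\le M\sum_t|R_t(u)|+\Big(\sum_tR_t(u)^2\Big)^{1/2}\Big(\sum_t|U_t|^2\I(|U_t|>M)\Big)^{1/2}.
\]
Divide by $\sqrt n+n\rho(u)$, and use the first claim with $\eta=0$ and the ergodic theorem. Since $\E[|U_t|^2]<\infty$ by Lemma \ref{lem:mom}, letting $n\to\infty$ and then $M\to\infty$ proves the second claim.\done

\begin{lemma}\label{lem:max}
\begin{itemize}
\item[(i)] Let $M$ be a continuous random function on $[-\varepsilon_n,\varepsilon_n]$ with $M(0)=0$ and $\|M(u)-M(u')\|_2\le A\sqrt n\rho(u-u')$. Then, for $r\le\varepsilon_n$,
\[
\Big\|\sup_{|u|\le r}|M(u)|\Big\|_2\le cA\sqrt n\rho(r),\qquad\Big\|\sup_{|u|\le\varepsilon_n}\frac{|M(u)|}{1+(\sqrt n\rho(u))^{3/2}}\Big\|_2\le cA.
\]
In particular, $\E[|M|_n]\le cA$.
\item[(ii)] Let $F_t(u)$ be $\F_{t-1}$-measurable with $|F_t(u)-F_t(u')|\le W_t|u-u'|^\nu$ on $[-\varepsilon_n,\varepsilon_n]$, where $W_t$ is as in Lemma \ref{lem:mom}. Then
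\[
\sup_{|u|\le\varepsilon_n}\Big|\sum_t\xi_t\big(F_t(u)-F_t(0)\big)\Big|=O_\P(\sqrt n\,\varepsilon_n^\nu).
\]
\end{itemize}
\end{lemma}
\pf{Proof} Both parts use dyadic chaining. For $k\ge0$, divide $[-r,r]$ into $2^{k+1}$ intervals of length $2^{-k}r$, and let $\Delta_k$ be the largest absolute increment of $M$ between the endpoints of one of them. If $M$ is continuous and $M(0)=0$, then $\sup_{|u|\le r}|M(u)|\le\sum_k\Delta_k$.

(i) By \eqref{eq:rho}, $\|\Delta_k\|_2\le2^{(k+1)/2}A\sqrt n\,q^k\rho(r)$. This is summable because $\sqrt2q<1$, which gives the first bound. Let $t_k=\sqrt n\rho(2^{-k}\varepsilon_n)$, so that $t_k/2\le t_{k+1}\le qt_k$. Applying the first bound on each shell $2^{-k-1}\varepsilon_n<|u|\le2^{-k}\varepsilon_n$ shows that the second norm is at most $cA\sum_k\min\{t_k,t_k^{-1/2}\}\le cA$.

(ii) We may take $F_t$ scalar. Let $M(u)$ be the sum in the statement, and let $r=\varepsilon_n$. Theorem 2.1 of \citet{BT08} states that a square integrable martingale $N_n$ with $N_0=0$ satisfies
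\[
\P\big(|N_n|\ge x,\ [N]_n+\langle N\rangle_n\le y\big)\le2\exp(-x^2/(2y)),\qquad x,y>0,
\]
where $[N]$ and $\langle N\rangle$ are its total and predictable quadratic variations. By the ergodic theorem, for a large constant $A$ the event $E_n=\{\sum_t(\xi_t^2+2\kappa)W_t^2\le An\}$ has probability tending to one. Apply the inequality to each increment of $M$. For $x>0$ this gives
\[
\P\big(\Delta_k\ge x\sqrt{(k+1)An}\,(2^{-k}\varepsilon_n)^\nu\text{ for some }k,\ E_n\big)\le\sum_{k\ge0}2^{k+2}e^{-x^2(k+1)/2}.
\]
The right side tends to zero as $x\to\infty$, and $\sum_k\sqrt{k+1}\,2^{-k\nu}<\infty$.\done

\begin{lemma}\label{lem:pd}
The matrix $\Omega_\psi$ is finite and positive definite. If $\delta_0>1/2$, so is $\Omega$.
\end{lemma}
\pf{Proof} Finiteness follows from Lemmas \ref{lem:mom} and \ref{lem:R}(i). Suppose that $a^\top V_t=0$ a.s.\ for some $a\in\R^6$, where $a_4=0$ if $\delta_0\le1/2$ and $a_6=0$ if the power is known. We must show that $a=0$. By \eqref{eq:V}, applied at $t=0$ and $t=1$,
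\begin{equation}
a^\top m_0=\frac{a_6}{\delta_0}\big(h_1\log h_1-\beta_0h_0\log h_0\big)\quad\text{a.s.}\label{eq:pd}
\end{equation}
Here $h_1=k_0+g(y_0)$ with $k_0=\omega_0+\beta_0h_0$, and both sides are continuous in $y_0\ne0$. By A2 we can fix $h_0$ so that \eqref{eq:pd} holds at six negative and six positive values of $y_0$. For $y_0<0$, use the variable $s=g(y_0)>0$. The difference between the two sides is then
\[
\frac{a_6}{\delta_0}\big(s\log s-(k_0+s)\log(k_0+s)\big)+a_4\delta_0\alpha_{2,0}^{1/\delta_0}s^{1-1/\delta_0}
\]
plus an affine function of $s$. Its second derivative has four positive zeros by Rolle's theorem. Multiplied by $\delta_0s^{1+1/\delta_0}(k_0+s)$, this derivative equals
\[
a_6k_0s^{1/\delta_0}+a_4(1-\delta_0)\alpha_{2,0}^{1/\delta_0}(k_0+s).
\]
Hence $a_6=0$ and $a_4(1-\delta_0)=0$. In particular, $a_4g'$ is constant on each open half-line. Now \eqref{eq:pd} reads
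\[
a_1+a_5h_0+a_2(y_0)_+^{\delta_0}+a_3(y_0)_-^{\delta_0}-a_4g'(y_0)=0.
\]
Comparing points on the same side of zero gives $a_2=a_3=0$. Comparing the two sides gives $a_4=0$, because $g'<0$ on the left and $g'\ge0$ on the right. Finally, $a_1+a_5h_0=0$ a.s., and Lemma \ref{lem:id} yields $a_1=a_5=0$.\done

\begin{lemma}\label{lem:mom}
There are a neighborhood $\mathcal N$ of $\theta_0$ in $\Theta$ and variables $Y_t,W_t\ge1$, which are fixed measurable functions of $\{(\sigma_{t-i},z_{t-i}):i\ge1\}$, such that $\E[Y_t^2]+\E[Y_tW_t^2]<\infty$ and, for all parameter values in $\mathcal N$,
\begin{gather*}
\frac{\sigma_t^2}{\sigma_t^2(\theta)}\le Y_t,\qquad|\partial v_t(\theta)|\le W_t,\qquad|\partial^2v_t(\theta)|\le W_t^2,\\
|\partial v_t(\psi_0,\gamma)-\partial v_t(\psi_0,\gamma')|\le W_t|\gamma-\gamma'|^\nu.
\end{gather*}
\end{lemma}
\pf{Proof} \emph{Step 1: the length of the memory.} By \eqref{eq:shift}, there is $c_1>0$ with $\omega_0+g(x-\gamma_0)\ge c_1g(x)$ for all $x$. So $h_{s+1}\ge(\beta_0+c_1g(z_s))h_s$. Put $b_s=\beta_0/(\beta_0+c_1g(z_s))\in(0,1]$. Then
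\[
\beta_0^kh_{t-k}/h_t\le\Pi_{t,k}:=b_{t-1}\cdots b_{t-k},\qquad\Pi_{t,0}=1,
\]
and $\varrho:=\E[b_0]<1$ because $\P(z_0<0)>0$. Let $K_t$ be the first $k$ with $\Pi_{t,k}\le1/2$. Define $K_t^{(i)}\ge K_t$ in the same way, with $b_{t-i}$ replaced by $1$. This device for removing the dependence on $z_{t-i}$ is taken from FV. By Markov's inequality,
\begin{equation}
\P(K_t^{(i)}>k)\le2\varrho^{k-1},\qquad i,k\ge1.\label{eq:K}
\end{equation}
Choose $\varepsilon>0$ so that $\varepsilon'=2\varepsilon(1+1/\delta_L)$ satisfies $6\varepsilon'<\log(1/\varrho)$. Take $\mathcal N$ so small that, on $\mathcal N$ and with $r=\delta/\delta_0$,
\[
\alpha_1\ge\alpha_{1,0}/2,\quad r\ge1/2,\quad|\log\beta-r\log\beta_0|\le\varepsilon,\quad|\gamma-\gamma_0|\le1/6,\quad\delta_0|R_t(\gamma-\gamma_0)|\le1.
\]
The last requirement can be met by \eqref{eq:holder}. Under A4(b) with an estimated power, require also that $\sup_{\mathcal N}\delta<d$.

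\emph{Step 2: the ratio of volatilities.} By \eqref{eq:shift} and $\alpha_1\ge\alpha_{1,0}/2$,
\[
\big(\omega_0+g(x-\gamma_0)\big)^r\le c\big(1+g(x-\gamma)\big)^r\le c\big(\omega+g_\theta(x-\gamma)\big),\qquad x\in\R,\ \theta\in\mathcal N.
\]
The first $K_t$ terms of the series \eqref{eq:series} for $h_t$ add up to $h_t-\beta_0^{K_t}h_{t-K_t}\ge h_t/2$. So one of them is at least $h_t/(2K_t)$. Keeping only the term with the same index in $h_t(\theta)$ gives $h_t(\theta)\ge c^{-1}e^{-\varepsilon K_t}(h_t/(2K_t))^r$. As $h_t^r=\sigma_t^\delta$,
\begin{equation}
\sigma_t^\delta/h_t(\theta)\le ce^{2\varepsilon K_t}.\label{eq:ratio}
\end{equation}
We can therefore take $Y_t=c\exp(4\varepsilon K_t/\delta_L)$, and $\E[Y_t^2]<\infty$ by \eqref{eq:K}.

\emph{Step 3: the derivatives.} Let $L(x)=\log^2(e+|x|)$ if the power is estimated, and $L(x)=1$ if it is known. Differentiation of \eqref{eq:series} gives
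\[
|\partial h_t(\theta)|+|\partial^2h_t(\theta)|\le cC_t(\theta),\qquad C_t(\theta)=\sum_{i=1}^\infty i^2\beta^i(1+|x_{t-i}|)^\delta L(x_{t-i}).
\]
We have $1+|x_s|\le c\sigma_s(1+|z_s|)$ and $L(x_s)\le cL(\sigma_s)L(z_s)$. Moreover,
\[
\beta^i\sigma_{t-i}^\delta/\sigma_t^\delta\le e^{\varepsilon i}\Pi_{t,i}^r\le e^{\varepsilon i}\Pi_{t,i-1}^{1/2}b_{t-i}^r.
\]
Together with \eqref{eq:ratio}, these bounds give
\[
\sup_{\mathcal N}\frac{C_t(\theta)}{h_t(\theta)}\le\tilde W_t:=ce^{2\varepsilon K_t}\sum_{i=1}^\infty i^2e^{\varepsilon i}\Pi_{t,i-1}^{1/2}L(\sigma_{t-i})\zeta_{t-i},
\]
where $\zeta_s=L(z_s)\sup_{\mathcal N}\{b_s^{1/\delta_0}(1+|z_s|)\}^\delta$. The expression in braces is bounded for $z_s\le0$, and for all $z_s$ if $\alpha_{1,0}>0$. It never exceeds $1+|z_s|$. So $\|\zeta_0\|_2<\infty$ under either case of A4.

The variable $z_{t-i}$ is independent of $(K_t^{(i)},\Pi_{t,i-1},\sigma_{t-i})$. By the inequalities of Minkowski and H\"older,
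\begin{align*}
\|Y_t^{1/2}\tilde W_t\|_2&\le c\sum_{i=1}^\infty i^2e^{\varepsilon i}\,\|\zeta_0\|_2\,\big\|e^{\varepsilon'K_t^{(i)}}\big\|_6\,\big\|\Pi_{t,i-1}^{1/2}\big\|_6\,\|L(\sigma_0)\|_6\\
&\le c\sum_{i=1}^\infty i^2e^{\varepsilon i}\varrho^{(i-1)/6}<\infty,
\end{align*}
where we used \eqref{eq:K}, Theorem \ref{thm:stat} and the choice of $\varepsilon$. Let $W_t=c(1+\tilde W_t+\sup_\Theta|\log h_t(\theta)|)$ with $c$ large. Then $\E[Y_tW_t^2]<\infty$. The bounds on $\partial v_t$ and $\partial^2v_t$ follow from $v_t(\theta)=(2/\delta)\log h_t(\theta)$.

\emph{Step 4: the H\"older bound.} The functions $(x-\gamma)_\pm^{\delta_0}$ and $(x-\gamma)_\pm^{\delta_0}\log|x-\gamma|$ are H\"older of order $\nu$ in $\gamma\in[\gamma_L,\gamma_U]$, with constant $c(1+|x|)^{\delta_0}$. For bounded $x$ this holds because $\nu<\delta_0\wedge1$, and for large $|x|$ it follows from the mean value theorem. Hence
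\[
|\partial h_t(\psi_0,\gamma)-\partial h_t(\psi_0,\gamma')|\le cC_t(\theta_0)|\gamma-\gamma'|^\nu.
\]
By \eqref{eq:D} and \eqref{eq:holder}, $\log h_t(\psi_0,\gamma)$ is H\"older of order $\nu$ with a nonrandom constant. Since $C_t$ does not depend on $\gamma$, Step 3 shows that $\partial h_t(\psi_0,\gamma)/h_t(\psi_0,\gamma)$ is H\"older of order $\nu$ with constant $c\tilde W_t$. The vector $\partial v_t(\psi_0,\gamma)$ is a fixed linear function of this ratio and of $\log h_t(\psi_0,\gamma)$. The last claim follows after enlarging the constant in $W_t$.\done

\end{document}
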